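# Principal Points, Local Optima and Self-Consistent Points of Stein-Ordered Distributions

Claude

*Autonomous unpublished manuscript*

A set of $k$ points is self-consistent for a random vector $X$ if each point is the mean of $X$ over the region nearest to it. The points are principal if they minimize the mean squared distance from $X$. Tarpey, Li and Flury showed that, for elliptical $X$, self-consistent points span a principal component subspace and principal points span a leading one. We replace ellipticity by a chain of inequalities between the Stein measures of the principal components, and global optimality by local optimality. The resulting class contains all centered elliptical laws with finite second moments, also in Hilbert space, as well as several nonparametric families of nonelliptical laws. For this class and every $k$ we prove two results. (1) Every self-consistent set spans a principal component subspace. (2) If the set is a local minimum of the loss, the subspace is a leading one. In particular, both statements survive when a finite-dimensional elliptical law is multiplied by a weight that is even in each principal coordinate and varies by a factor less than the smallest ratio of consecutive eigenvalues. For (1) this constant cannot be increased. For bivariate densities that are even in each coordinate, we give a necessary and sufficient condition for (1) to hold under normal contamination with ordered variances.

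*Key words and phrases.* $k$-means, local minima, principal subspace theorem, quantization, Stein kernel, zero-bias distribution.

## 1. Introduction

Principal points [Flury (1990)] are the best summary of a distribution by $k$ points in the least-squares sense. They are hard to compute, so it is valuable to know in advance which subspace they span. For elliptical distributions the answer is the principal subspace theorem of Tarpey, Li and Flury (1995). Their Theorem 3.1 says that the span of a self-consistent set is spanned by eigenvectors of the covariance matrix. Their Theorem 4.1 says that, for principal points, these eigenvectors belong to the largest eigenvalues. They observed that ellipticity is not necessary and left open which conditions are.

The theorem was carried to Hilbert space by Luschgy and Pagès (2002), Tarpey and Kinateder (2003) and Bali and Boente (2009), for Gaussian or elliptical laws. Yamamoto and Shinozaki (2000), Kurata (2008) and Matsuura and Kurata (2011, 2014) located the principal points of certain location mixtures of spherical or elliptical laws. Tarpey and Loperfido (2015) generalized such results by means of self-consistency and connected them with the skew-normal distribution. Tarpey (1995) studied principal and self-consistent points of laws that are invariant under sign changes of the principal components.

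The theorem on principal points also assumes global optimality, which the $k$-means algorithm does not deliver. Even the normal distribution can have several local optima [Gray and Karnin (1982)]. Luschgy and Pagès (2025) proved that local minima are self-consistent under mild conditions. Gou and Long (2026) decided, for two symmetric patterns of the standard normal distribution, whether they remain local minima in a larger space.

This article weakens both hypotheses at once. To each principal component we attach a measure $T_i$ whose total mass is its variance $\lambda_i$. For elliptical laws these measures are proportional. We assume only that they decrease, in a suitably strict sense, and we allow mixtures of such laws. Under this assumption every self-consistent set spans a principal component subspace, and every locally optimal set spans a leading one.

The assumption holds, for example, for every positive continuous density with finite second moments that is even in each coordinate and increases strictly when a point is rotated from one coordinate axis toward the preceding one. This example needs no unimodality and no lower bound on the eigenvalue gaps. To our knowledge the nonelliptical families of Section 5 are not covered by earlier results, and the statement on local optima has not been published even for the normal distribution.

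The original proofs use linearity of regression and exchangeability of the standardized components, and neither is available here. We use instead an identity for the rate at which the loss changes when the whole set of points is rotated.

Section 2 introduces the class. Section 3 treats self-consistent points. Section 4 treats local optima, and also principal points of populations made up of displaced groups. Section 5 contains examples and the results on sharpness and necessity, and Section 6 describes what remains open.

## 2. Preliminaries

Throughout, $X$ is a random vector in $\mathbb R^p$ with mean $0$, $E\|X\|^2<\infty$ and covariance $\Psi$. Unless stated otherwise we allow $p=\infty$, in which case $\mathbb R^p$ means $\ell^2$. We write $a'x$ for the inner product and $\partial_a$ for the derivative along $a$. A dot denotes differentiation in a scalar variable.

Let $W=\{y_1,\dots,y_k\}$ have linear span $\mathscr V$, and let $D_j$ be the set of points strictly closer to $y_j$ than to the other points of $W$. The *loss* of $W$ is

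$$L(W)=E\min_j\|X-y_j\|^2=E\|X\|^2-2E\phi(X),\qquad \phi(x)=\max_j\bigl(y_j'x-\tfrac12\|y_j\|^2\bigr).\tag{2.1}$$

The set $W$ is *self-consistent* if the probabilities $\Pr[X\in D_j]$ are positive and sum to one, and $E[X\mid X\in D_j]=y_j$ for all $j$. A self-consistent set is *locally optimal* if $(y_1,\dots,y_k)$ is a local minimum of $L$.

*Principal points* are global minima of $L$. When speaking of them we assume that the support of $X$ has at least $k$ points. They are then self-consistent in the above sense [Graf and Luschgy (2000), Theorems 4.1 and 4.2; Graf, Luschgy and Pagès (2007) for $p=\infty$], and hence locally optimal.

If $W$ is self-consistent and $Y$ is the point of $W$ nearest to $X$, then $Y=\nabla\phi(X)$ and $E[X\mid Y]=Y$ a.s. Therefore

$$E[(a'X)(b'Y)]=E[(a'Y)(b'Y)]\qquad\text{for all }a,b.\tag{2.2}$$

This expression is symmetric in $a$ and $b$. For $a=b$ it vanishes exactly when $a\perp\mathscr V$.

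**DEFINITION 2.1.** Let $Z$ be a square-integrable random vector and $a$ a unit vector. A finite measure $T$ is a *Stein measure of $Z$ in direction $a$* if

$$E[(a'Z)h(Z)]=\int\partial_ah\,dT\tag{2.3}$$

for every continuously differentiable $h$ with bounded gradient.

The density of $T$ relative to the law of $Z$, when it exists, is a Stein kernel [Stein (1986)]. After normalization, $T$ is the zero-bias distribution of Goldstein and Reinert (1997), in the coordinatewise form of Fathi, Goldstein, Reinert and Saumard (2022). The next lemma is essentially due to these authors. We include its short proof.

**LEMMA 2.1.** *Let $Q$ be the orthogonal projection onto $a^\perp$. A Stein measure in direction $a$ exists if and only if $E[a'Z\mid QZ]=0$, and it is then unique. If $Z^*$ is a conditionally independent copy of $Z$ given $QZ$, it is given by*

$$\int g\,dT=\tfrac12E\Bigl[\|Z-Z^*\|^2\int_0^1g\bigl(Z^*+s(Z-Z^*)\bigr)\,ds\Bigr].\tag{2.4}$$

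*If the law of $Z$ is invariant under reflection in $a^\perp$, then also*

$$\int g\,dT=E\Bigl[(a'Z)^2\int_0^1g\bigl(Z-2s(a'Z)a\bigr)\,ds\Bigr].\tag{2.5}$$

PROOF. Equation (2.3) implies

$$E[(a'Z)e^{\mathrm i\xi'Z}]=\mathrm i(a'\xi)\,\widehat T(\xi).\tag{2.6}$$

Taking $\xi\perp a$ gives $E[a'Z\mid QZ]=0$. The remaining $\xi$ are dense, so (2.6) determines $T$.

Conversely, if the conditional mean vanishes, then

$$E[(a'Z)h(Z)]=\tfrac12E\bigl[a'(Z-Z^*)\{h(Z)-h(Z^*)\}\bigr].\tag{2.7}$$

Since $Z-Z^*$ is a multiple of $a$, writing the increment of $h$ as an integral shows that (2.4) satisfies (2.3). In the symmetric case, (2.7) also holds with the mirror image of $Z$ in place of $Z^*$, which gives (2.5). □

Fix an orthogonal decomposition $\mathbb R^p=\mathscr E_1\oplus\mathscr E_2\oplus\cdots$ into finitely or countably many finite-dimensional subspaces. Call a function $\delta\ge0$ *admissible for $Z$* if it is lower semicontinuous and is positive on every open segment joining two distinct points of the support of $Z$. Positive constants are admissible.

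**DEFINITION 2.2.** The vector $Z$ is *Stein-ordered* if there are measures $T_1,T_2,\dots$ such that:

(a) $T_i$ is the Stein measure of $Z$ in every direction $a\in\mathscr E_i$;

(b) $\Delta_i:=T_i-T_{i+1}\ge\delta_iT_i$ for some admissible $\delta_i$.

We write $X\in\mathscr O$ if there is a random element $G$, possibly constant, such that the conditional law of $X$ given $G$ is a.s. Stein-ordered with respect to the fixed decomposition.

A finite decomposition is extended by $\mathscr E_i=\{0\}$ and $T_i=0$, so that (b) is automatic at its last term.

**LEMMA 2.2.** *If $X\in\mathscr O$, then $\Psi$ acts on $\mathscr E_i$ as multiplication by a number $\lambda_i$. These numbers are nonincreasing, and $\lambda_i>\lambda_{i+1}$ unless $\lambda_i=0$.*

PROOF. Suppose first that $X$ is Stein-ordered. Linear $h$ in (2.3) gives the first claim, with $\lambda_i=T_i(\mathbb R^p)$. By (2.4), $\delta_i>0$ almost everywhere for $T_i$, so (b) gives the second. For mixtures, average over $G$. □

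Thus the $\mathscr E_i$ with $\lambda_i>0$ are the eigenspaces of $\Psi$, in decreasing order.

Conditioning on $G$ destroys self-consistency, so our lemmas concern general functions $\phi(x)=\max_j(y_j'x+c_j)$. Call such a function *regular for $Z$* if at $Z$ the maximum is a.s. attained by only one index. In that case put $Y=\nabla\phi(Z)$.

As in Chatterjee's (2005) proof of the Sudakov–Fernique inequality, we smooth the maximum before integrating by parts:

$$\phi_\varepsilon(x)=\varepsilon\log\sum_j\exp\{(y_j'x+c_j)/\varepsilon\}.$$

This function is smooth and convex. Its gradient lies in the convex hull of the $y_j$. Its Hessian is bounded for fixed $\varepsilon$ and annihilates every vector orthogonal to all $y_j$. As $\varepsilon\to0$, we have $\phi_\varepsilon\to\phi$ uniformly and $\nabla\phi_\varepsilon(Z)\to Y$ a.s.

**LEMMA 2.3.** *Let $T$ be the Stein measure of $Z$ in direction $a$. Let $\delta$ be admissible and $\phi$ regular for $Z$, and let $f_n$ be smooth convex functions converging pointwise to $\phi$. If $E[(a'Z)(a'Y)]\ne0$, then*

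$$\liminf_n\int\delta\,\partial_a^2f_n\,dT>0.$$

PROOF. Put $Y^*=\nabla\phi(Z^*)$. Identity (2.7) holds for all bounded measurable $h$, so

$$E[(a'Z)(a'Y)]=\tfrac12E[U],\qquad U=(Z-Z^*)'(Y-Y^*).$$

Convexity gives $U\ge0$, and hence $\Pr[U>0]>0$.

Let $z_s=Z^*+s(Z-Z^*)$ and $g_n(s)=f_n(z_s)$. By (2.4), the integral in the lemma equals

$$\tfrac12E\int_0^1\delta(z_s)\,\ddot g_n(s)\,ds.$$

Consider an outcome with $U>0$. By regularity, $s\mapsto\phi(z_s)$ is affine near $0$ and near $1$, and the two slopes differ by $U$. Choose $0<s_1<s_2<1$ in the interiors of these two neighborhoods. Pointwise convergence of convex functions implies convergence of derivatives wherever the limit is differentiable. Hence $\dot g_n(s_2)-\dot g_n(s_1)\to U$.

By admissibility, $\delta(z_s)$ has a positive minimum on $[s_1,s_2]$. The inner integral therefore has a positive lower limit, and Fatou's lemma completes the proof. □

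## 3. Self-consistent points of Stein-ordered distributions

Each vector $v$ orthogonal to the points determines an infinitesimal rotation. The quantity $J$ below is the derivative of $E\phi(Z)$ along it. Its sign does not depend on the configuration.

**LEMMA 3.1.** *Let $Z$ be Stein-ordered, let $\phi$ be regular for $Z$, and let $v$ be orthogonal to all $y_j$. Write $v_i$ for the projection of $v$ on $\mathscr E_i$, and set*

$$J=\sum_{i<l}E\bigl[(v_l'Z)(v_i'Y)-(v_i'Z)(v_l'Y)\bigr].$$

*Then $J\ge0$. If $J=0$, then $E[(v_i'Z)(v_i'Y)]=0$ for every $i$.*

PROOF. Since $\sum_i|v_i'x|\le\|v\|\,\|x\|$, the series converges absolutely. Let $J_\varepsilon$ be the same series with $\nabla\phi_\varepsilon(Z)$ in place of $Y$. Then $J_\varepsilon\to J$ by dominated convergence.

Let $H$ be the Hessian of $\phi_\varepsilon$. By (2.3), the $(i,l)$ term of $J_\varepsilon$ is

$$\int v_i'Hv_l\,dT_l-\int v_i'Hv_l\,dT_i=-\sum_{n=i}^{l-1}\int v_i'Hv_l\,d\Delta_n.$$

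Put $w_n=v_1+\dots+v_n$. Summing over $i<l\le N$ gives

$$-\sum_{n<N}\int w_n'H(w_N-w_n)\,d\Delta_n.$$

Now let $N\to\infty$. We have $w_N\to v$ and $Hv=0$. Moreover $H$ is bounded and $\sum_n\Delta_n\le T_1$. Consequently

$$J_\varepsilon=\sum_n\int w_n'Hw_n\,d\Delta_n.\tag{3.1}$$

Every term is nonnegative, so $J\ge0$.

Fix $i$ and let $\delta=\min(\delta_{i-1},\delta_i)$, with the conventions $\delta_0=1$ and $w_0=0$. Then $\delta$ is admissible and $\delta T_i\le\Delta_i$. For $i\ge2$ we also have $\delta T_i\le\delta_{i-1}T_{i-1}\le\Delta_{i-1}$. Since $v_i=w_i-w_{i-1}$ and $H$ is positive semidefinite,

$$v_i'Hv_i\le2w_i'Hw_i+2w_{i-1}'Hw_{i-1}.$$

Thus (3.1) yields

$$\int\delta\,v_i'Hv_i\,dT_i\le2J_\varepsilon.$$

If $J=0$, the left side tends to zero with $\varepsilon$. For $v_i\neq0$, Lemma 2.3 with $a=v_i/\|v_i\|$ then gives the last assertion. □

**THEOREM 3.1.** *Suppose $X\in\mathscr O$, and let $\mathscr V$ be the span of a self-consistent set of $X$. Then $\mathscr V=\bigoplus_i(\mathscr V\cap\mathscr E_i)$. In particular, $\mathscr V$ has a basis of eigenvectors of $\Psi$.*

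PROOF. Let $v\perp\mathscr V$. The function $\phi$ of (2.1) is regular for almost every conditional law of $X$ given $G$. Lemma 3.1, applied conditionally, gives a random variable $J(G)\ge0$. By the symmetry in (2.2), $E[J(G)]=0$. Hence $J(G)=0$ a.s., and therefore $E[(v_i'X)(v_i'Y)\mid G]=0$ a.s. for each $i$.

Taking expectations and using (2.2) again gives $v_i\perp\mathscr V$. So the orthogonal projection onto each $\mathscr E_i$ leaves $\mathscr V^\perp$ invariant, and hence also $\mathscr V$. □

The proof does not require $X$ to have a density or the eigenvalues to be simple.

## 4. Principal points and local optima of Stein-ordered distributions

Call $\mathscr V$ *leading* if, for some $l$,

$$\mathscr E_1\oplus\dots\oplus\mathscr E_{l-1}\subset\mathscr V\subset\mathscr E_1\oplus\dots\oplus\mathscr E_l.$$

If $\mathscr V=\bigoplus_i(\mathscr V\cap\mathscr E_i)$ is not leading, there are unit vectors

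$$a\in\mathscr E_l\cap\mathscr V,\qquad b\in\mathscr E_i\cap\mathscr V^\perp,\qquad i<l.\tag{4.1}$$

For orthonormal $a$ and $b$, let $R_\theta$ be the rotation that fixes $\{a,b\}^\perp$ and satisfies

$$R_\theta a=a\cos\theta-b\sin\theta,\qquad R_\theta b=a\sin\theta+b\cos\theta.$$

**LEMMA 4.1.** *Let $Z$ be Stein-ordered and $\phi$ regular for $Z$. Let $a\in\mathscr E_l$ and $b\in\mathscr E_i$ be unit vectors, with $i<l$ and $b$ orthogonal to all $y_j$. Then $g(\theta)=E\phi(R_\theta Z)$ is nondecreasing on $[0,\pi/2]$. If $E[(a'Z)(a'Y)]\ne0$, then*

$$\liminf_{\theta\downarrow0}\theta^{-2}\{g(\theta)-g(0)\}>0.$$

PROOF. Let $g_\varepsilon(\theta)=E\phi_\varepsilon(R_\theta Z)$. Using $\partial_b\phi_\varepsilon=0$, and then (2.3) in the directions $b$ and $a$, we obtain

$$\begin{aligned}\dot g_\varepsilon(\theta)&=E\bigl[(b'Z\cos\theta-a'Z\sin\theta)\,(\partial_a\phi_\varepsilon)(R_\theta Z)\bigr]\\&=\sin\theta\cos\theta\int(\partial_a^2\phi_\varepsilon)(R_\theta x)\,d(T_i-T_l)(x).\end{aligned}$$

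This is nonnegative on $[0,\pi/2]$, and letting $\varepsilon\to0$ proves monotonicity.

Since $T_i-T_l\ge\Delta_i\ge\delta_iT_l$, for $0\le\theta<\pi/2$ we have

$$\dot g_\varepsilon(\theta)\ge\tan\theta\int\delta_i\,\partial_a^2(\phi_\varepsilon\circ R_\theta)\,dT_l.$$

The convex functions $\phi_\varepsilon\circ R_\theta$ converge pointwise to $\phi$ along every sequence $(\varepsilon,\theta)\to(0,0)$. By Lemma 2.3, the integral is therefore at least some $c>0$ for all sufficiently small $\varepsilon$ and $\theta$. Integrating in $\theta$ and letting $\varepsilon\to0$ gives $g(\theta)-g(0)\ge c\theta^2/2$ for small $\theta$. □

**THEOREM 4.1.** *Suppose $X\in\mathscr O$, and let $W$ be a self-consistent set whose span $\mathscr V$ has dimension $q$. If $\mathscr V$ is not leading, there are rotations $R_\theta$ in a fixed plane and a constant $c>0$ such that*

$$L(R_\theta^{-1}W)\le L(W)-c\theta^2\qquad\text{for all small }\theta>0.$$

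*Hence, if $W$ is locally optimal, and in particular if it is a set of principal points, then $\mathscr V$ is spanned by eigenvectors belonging to the $q$ largest eigenvalues of $\Psi$.*

PROOF. By Theorem 3.1 we may choose $a$ and $b$ as in (4.1). By (2.2), $E[(a'X)(a'Y)]>0$. The corresponding conditional expectation given $G$ is thus nonzero with positive probability. Apply Lemma 4.1 conditionally. All the conditional increments are nonnegative, so Fatou's lemma gives

$$\liminf_{\theta\downarrow0}\theta^{-2}\{E\phi(R_\theta X)-E\phi(X)\}>0.$$

The function that (2.1) associates with $R_\theta^{-1}W$ is $\phi\circ R_\theta$, which proves the inequality. The last statement follows from Lemma 2.2. □

The population $k$-means iteration never increases the loss. For $X\in\mathscr O$, a self-consistent set can therefore attract all nearby starting values only if its span is leading.

For global optima the method also allows the groups defined by $G$ to have different means.

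**THEOREM 4.2.** *Write $X=M+Z$ with $M=E[X\mid G]$, and suppose that $M\in\mathscr E_1$ a.s. Suppose that, given $G$, the law of $Z$ is a.s. Stein-ordered and invariant under the orthogonal maps that fix $\mathscr E_1^\perp$ pointwise. Let $\mathscr V$ be the span of $k$ principal points of $X$.*

(a) *$\mathscr V$ is leading.*

(b) *Suppose also that the conditional laws have support $\mathbb R^p$, and let $\mathscr M$ be the span of the support of $M$. Then $\mathscr V\subset\mathscr M$ or $\mathscr M\subset\mathscr V$.*

PROOF. We first show that

$$E\phi\bigl(R(KM+Z)\bigr)\le E\phi(X)\tag{4.2}$$

for every orthogonal map $R$ of $\mathbb R^p$ and every linear map $K$ of $\mathscr E_1$ with norm at most one. If $K$ is orthogonal, extend it by the identity on $\mathscr E_1^\perp$. Then $KM+Z$ has the law of $KX$, and (4.2) follows from global optimality. A general $K$ is a convex combination of orthogonal maps, and the left side of (4.2) is convex in $K$.

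(a) Take $R=I$ and $K=I-uu'$ for a unit vector $u\in\mathscr E_1$. By convexity,

$$\phi(X-(u'M)u)\ge\phi(X)-(u'M)(u'Y).$$

Hence (4.2) gives $E[(u'M)(u'Y)]\ge0$.

Let $v\perp\mathscr V$. Apply Lemma 3.1 conditionally to $Z$ and the function $\phi(M+\cdot)$, whose gradient at $Z$ is $Y$. Substituting $Z=X-M$ and using (2.2), we find

$$E[J(G)]=E\bigl[(v_1'M)\,(v-v_1)'Y\bigr]=-E[(v_1'M)(v_1'Y)]\le0.$$

So $J(G)=0$ a.s. For $i\ge2$ we have $v_i'Z=v_i'X$, and $v_i\perp\mathscr V$ follows as in Theorem 3.1. Then $v_1\perp\mathscr V$ as well, and $\mathscr V=\bigoplus_i(\mathscr V\cap\mathscr E_i)$.

If $\mathscr V$ is not leading, choose $a$ and $b$ as in (4.1). Since $a'M=0$, we have $E[(a'Z)(a'Y)]>0$. Lemma 4.1 and Fatou's lemma give $E\phi(M+R_\theta Z)>E\phi(X)$ for small $\theta>0$.

Define $K$ on $\mathscr E_1$ by $Km=m-(b'm)b$. The vector $KM$ is fixed by $R_\theta$, and $\phi$ is constant along $b$. Hence $\phi(M+R_\theta Z)=\phi(R_\theta(KM+Z))$, which contradicts (4.2).

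(b) By (a) we may assume $\mathscr V\subset\mathscr E_1$. If neither inclusion holds, there are unit vectors $b,c\in\mathscr E_1$ with

$$b\perp\mathscr V,\qquad b\not\perp\mathscr M,\qquad c\perp\mathscr M,\qquad c\not\perp\mathscr V.$$

For $m\in\mathscr M$ and $t=\pm\frac12$,

$$\|(I-bb')(m+t(b'm)c)\|^2=\|m\|^2+(b'm)^2\{t^2-(1+t\,b'c)^2\}\le\|m\|^2.$$

Extend these two maps by zero on $\mathscr E_1\cap\mathscr M^\perp$ and use them in (4.2). With $u=\frac12(b'M)c$, this gives

$$E[\phi(X+u)+\phi(X-u)-2\phi(X)]\le0.$$

The integrand is nonnegative and continuous, the conditional laws have full support, and $\Pr[b'M\ne0]>0$. So for some nonzero multiple $u$ of $c$, we have $\phi(x+u)+\phi(x-u)=2\phi(x)$ for all $x$. Thus $\phi$ is affine on every line parallel to $c$.

The slopes of $\phi$ at the two ends of such a line are $\min_jc'y_j$ and $\max_jc'y_j$. All $c'y_j$ are therefore equal, and they vanish because $E[Y]=0$. This contradicts $c\not\perp\mathscr V$. □

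With $\mathscr E_1=\mathbb R^p$ we obtain location mixtures of spherical laws, for which conclusions of the form $\mathscr V\subset\mathscr M$ are due to Kurata (2008) and Matsuura and Kurata (2011). With $\dim\mathscr E_1=1$ the groups are displaced along a common first axis, as in the allometric model of Matsuura and Kurata (2014). Here the groups need not be elliptical.

## 5. Examples and counterexamples

We first show that Theorems 3.1 and 4.1 contain those of Tarpey, Li and Flury (1995), and then give three nonelliptical families. A singular elliptical law is regarded as a law on the closed span of its support, which contains all its self-consistent points. A function is *sign-symmetric* if it is even in each coordinate.

**PROPOSITION 5.1.** *In each of the following cases $X\in\mathscr O$. In* (b)–(d), *$p$ is finite and the $\mathscr E_i$ are the coordinate axes.*

(a) *$X$ is elliptical, that is, its characteristic function has the form $\psi(\xi'\Psi\xi)$, and the $\mathscr E_i$ are the eigenspaces of $\Psi$ in decreasing order.*

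(b) *The law of $X$ is proportional to $wF_0$, where $F_0$ is centered elliptical with covariance $\operatorname{diag}(\gamma_1,\dots,\gamma_p)$, the weight $w$ is sign-symmetric, and*

$$1\le w\le\kappa<\min_{i<p}\gamma_i/\gamma_{i+1}.$$

(c) *Given $\|X\|=\rho>0$, the vector $X$ has a positive, continuous, sign-symmetric density $f$ on the sphere of radius $\rho$. For each $i<p$, this density increases strictly when $x_i^2$ is increased and $x_{i+1}^2$ is decreased by the same amount.*

(d) *The coordinates are independent, $X_i$ has a density $f_i$ that is positive on an interval and zero elsewhere, and the Stein kernels*

$$\tau_i(t)=\frac1{f_i(t)}\int_t^\infty sf_i(s)\,ds,$$

*defined on these intervals, satisfy $\sup\tau_{i+1}<\inf\tau_i$ for $i<p$.*

PROOF. (a) For a unit vector $a\in\mathscr E_i$, the law is invariant under reflection in $a^\perp$, so a Stein measure exists. By (2.6), its Fourier transform is $-2\lambda_i\dot\psi(\xi'\Psi\xi)$ whenever $a'\xi\ne0$. Hence it equals $\lambda_iT$ for a single measure $T$. Take $\delta_i=1-\lambda_{i+1}/\lambda_i$.

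(b) Formula (2.5) is linear and monotone in the law. By (a), $c\gamma_iT\le T_i\le c\kappa\gamma_iT$, where $c$ is the normalizing constant. Take $\delta_i=1-\kappa\gamma_{i+1}/\gamma_i$.

(c) Let $G=\|X\|$. A point mass at $0$ is Stein-ordered with all $T_i=0$, so consider $G=\rho>0$. For $\|x\|<\rho$, let $x^{(i)}$ be the point of the sphere obtained by replacing $x_i$ with $(x_i^2+\rho^2-\|x\|^2)^{1/2}$. This point does not depend on $x_i$. Let $\sigma$ denote surface measure. Integration along chords parallel to the $i$th axis gives

$$\int_{\|x\|=\rho}x_i\,h(x)f(x)\,d\sigma=\rho\int_{\|x\|<\rho}\frac{\partial h}{\partial x_i}\,f(x^{(i)})\,dx.$$

Thus $T_i$ has density $\rho f(x^{(i)})$ on the open ball. By hypothesis $f(x^{(i)})>f(x^{(i+1)})$. Take $\delta_i(x)=1-f(x^{(i+1)})/f(x^{(i)})$ on the open ball, and $\delta_i=0$ elsewhere.

(d) Integration by parts in $x_i$ shows that $T_i$ has density $\tau_i(x_i)$ relative to the law of $X$. Take $\delta_i=1-\sup\tau_{i+1}/\inf\tau_i$. □

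Case (c) includes the Bingham and angular Gaussian distributions with distinct parameters. The latter arise when elliptical data are scaled to unit length before clustering. It also includes a normal vector with distinct eigenvalues truncated to a centered ball or shell.

For an instance of (d), take the covariance matrix $\operatorname{diag}(4,2,1)$ used in the numerical work of Tarpey, Li and Flury. Let $X_1$ be a scaled Student variable with five degrees of freedom, $X_2$ normal and $X_3$ uniform. The kernels are $3+t^2/4$, $2$ and $(3-t^2)/2$. Hence Theorems 3.1 and 4.1 apply for every $k$.

The constant in (b) cannot be increased.

**THEOREM 5.1.** *Let $F_0$ be centered normal with covariance $\operatorname{diag}(\gamma_1,\dots,\gamma_p)$, where $\gamma_1>\dots>\gamma_p>0$. Let $\kappa>\gamma_i/\gamma_{i+1}$ for some $i$. Then there is a sign-symmetric $w$, with $1\le w\le\kappa$, such that the law proportional to $wF_0$ has two self-consistent points spanning a line that is not a principal axis.*

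*If $i=1$ and $\gamma_1/\gamma_2<\pi/2$, then $w$ can be chosen so that, for $k=2$, no set of principal points lies on a principal axis.*

PROOF. Let $w=\kappa$ for $|x_i|<\eta$, and $w=1$ otherwise. The coordinates remain independent and symmetric. Let $f$ be the density of $X_i$. As $\eta\to0$,

$$\operatorname{Var}X_i\to\gamma_i,\qquad E|X_i|\to(2\gamma_i/\pi)^{1/2},\qquad f(0)\to\kappa(2\pi\gamma_i)^{-1/2}.$$

For small $\eta$ the principal axes are thus exactly the coordinate axes.

Put $u_\theta=e_i\cos\theta+e_{i+1}\sin\theta$, where the $e_j$ are the standard basis vectors, and let $m(\theta)=E|u_\theta'X|$. Since $f$ is bounded, even and continuous at $0$, the quotient $\{E|X_i+s|-E|X_i|\}/s^2$ is bounded and tends to $f(0)$ as $s\to0$. Conditioning on $X_{i+1}$ therefore gives

$$m(\theta)=m(0)+\{f(0)\gamma_{i+1}-\tfrac12m(0)\}\theta^2+o(\theta^2).$$

As $\eta\to0$, the coefficient of $\theta^2$ tends to $(\kappa\gamma_{i+1}-\gamma_i)(2\pi\gamma_i)^{-1/2}>0$. Also $m(\pi/2)<m(0)$ for small $\eta$. So $m$ attains its maximum over $[0,\pi/2]$ at an interior point $\theta$.

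There $\dot m(\theta)=0$, which together with symmetry gives $E[X\mid u_\theta'X>0]=m(\theta)u_\theta$. The pair $\pm m(\theta)u_\theta$ is thus self-consistent, and its loss is $E\|X\|^2-m(\theta)^2$.

For the second claim we may decrease $\kappa$ so that $\gamma_1/\gamma_2<\kappa<\pi/2$. The two principal points of $F_0$ are $\pm(2\gamma_1/\pi)^{1/2}e_1$ [Flury (1990)]. When laws converge weakly together with their second moments, their principal points approach those of the limit [Graf and Luschgy (2000), Section 4]. So for small $\eta$, a principal pair lying on an axis lies on the first axis, and its midpoint $t$ is close to $0$.

Self-consistency requires

$$t=\tfrac12\{\mu_+(t)+\mu_-(t)\},\qquad\mu_\pm(t)=E[X_1\mid\pm(X_1-t)>0].$$

The functions $\mu_\pm$ are locally Lipschitz, and almost everywhere

$$\dot\mu_\pm(t)=\frac{f(t)\,|\mu_\pm(t)-t|}{\Pr[\pm(X_1-t)>0]}.$$

As $(t,\eta)\to(0,0)$, this is at most $2\kappa/\pi+o(1)$, and $2\kappa/\pi<1$. Hence, for small $\eta$, the only solution in a fixed neighborhood of $0$ is $t=0$. The pair then has loss $E\|X\|^2-m(0)^2$, and the oblique pair is strictly better. □

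Our last result shows that an ordering of the Stein measures is unavoidable if Theorem 3.1 is to withstand contamination by normal laws with decreasing variances. In the plane it gives the exact condition.

**THEOREM 5.2.** *Let $2\le p<\infty$. Let the law $F$ of $X$ have a sign-symmetric density, with Stein measures $T_1,\dots,T_p$ in the coordinate directions. Consider the following statements.*

(i) *For all $0<\varepsilon<1$ and $\gamma_1>\dots>\gamma_p>0$, the span of every self-consistent set of $(1-\varepsilon)F+\varepsilon\mathscr N(0,\operatorname{diag}\gamma)$ is a coordinate subspace.*

(ii) *For $i<l$, we have $T_i(S)\ge T_l(S)$ for every strip $S=\{x:s<u'x\le t\}$ with $u$ a unit vector in the plane of $e_i$ and $e_l$.*

*Then* (i) *implies* (ii), *and for $p=2$ the two are equivalent.*

PROOF. By symmetry and weak limits, it suffices in (ii) to consider $u=\alpha e_i+\beta e_l$ with $\alpha,\beta>0$. Put $n=\beta e_i-\alpha e_l$ and

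$$r(t)=E[(n'X)1\{u'X>t\}].$$

This function is continuous and even. If $\dot g$ is continuous with compact support, Fubini's theorem and (2.3) give

$$\int\dot g(t)\,r(t)\,dt=E[(n'X)g(u'X)]=\alpha\beta\int\dot g(u'x)\,d(T_i-T_l).$$

So (ii) says exactly that $r\ge0$ for all such $u$. For the normal law $N=\mathscr N(0,\operatorname{diag}\gamma)$, the corresponding function is

$$r_N(t)=\alpha\beta(\gamma_i-\gamma_l)f_\sigma(t)>0,$$

where $f_\sigma$ is the centered normal density with variance $\sigma^2=\alpha^2\gamma_i+\beta^2\gamma_l$.

Suppose that $p=2$ and (ii) holds. If (i) fails, some self-consistent set spans an oblique line, and by symmetry we may take its direction to be $u$ as above. The domain of its last point in this direction is a half-plane $\{u'x>t\}$. Self-consistency then forces $(1-\varepsilon)r(t)+\varepsilon r_N(t)=0$, which is impossible.

Now let $p$ be arbitrary and suppose (ii) fails. Then $r(t)<0$ for some $u$ and some $t>0$. For a law $P$, define the planar vector

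$$A(P)=\int_{u'x>t}(u'x-2t,\;n'x)\,dP(x).$$

The vector $A(F)$ lies in the open lower half-plane. The vector

$$A(N)=\Bigl(\int_t^\infty(s-2t)f_\sigma(s)\,ds,\;r_N(t)\Bigr)$$

lies in the open upper half-plane. Its first coordinate is positive for large $\sigma$ and negative for small $\sigma$. Its second tends to zero as $\gamma_i-\gamma_l\to0$ with $\sigma$ fixed. Since the set of permitted $\gamma$ is connected, the argument of $A(N)$ takes every value in $(0,\pi)$.

We can therefore choose $\gamma$ and $\varepsilon$ so that $(1-\varepsilon)A(F)+\varepsilon A(N)=0$. For this mixture the conditional mean on $\{u'x>t\}$ is $2tu$, the remaining coordinates vanishing by symmetry. Thus $\{-2tu,0,2tu\}$ is self-consistent, and (i) fails. □

## 6. Discussion and outlook

Since $E[Y]=0$, any $k$ self-consistent points span at most $k-1$ dimensions. For $X\in\mathscr O$ with simple eigenvalues, Theorem 4.1 therefore places all locally optimal sets in the span of the first $k-1$ eigenvectors. The usual reduction of dimension before computing principal points is thus exact for these laws, and it discards no local optimum.

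The class $\mathscr O$ is tied to a fixed system of axes and is not closed under all linear maps. This agrees with Tarpey (1999), who characterized elliptical laws by the self-consistency of their principal axes after arbitrary linear transformations.

Several questions remain. For $p\ge3$ there is a gap between the sufficient condition of Definition 2.2 and the necessary condition of Theorem 5.2, and we do not claim that either is exact. For principal points alone, Theorem 5.1 proves the constant of Proposition 5.1(b) sharp only when the smallest eigenvalue ratio is the first one and is below $\pi/2$. We also do not know whether Theorem 4.2 holds for local optima, since inequality (4.2) compares the set with rotated copies that need not be close to it.
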